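# High-Dimensional Calibration Does Not Compose

Claude

*Autonomous unpublished manuscript*

## Abstract

The TreeCal algorithm of Fishelson, Golowich, Mohri and Schneider is calibrated in every norm at once. We ask whether such simultaneity is free. If each of two norms admits fast calibration, must some forecaster be quickly calibrated in both?

The answer is no, by an almost exponential margin. We construct two norms on $\mathbb R^d$, both dominated by $\ell_1$, such that $\epsilon$-calibration over the simplex in either one takes only $\exp((\log\log d/\epsilon)^{O(1)})$ rounds. Calibration in both, at constant accuracy, takes at least $d^{1/3}$ rounds. Consequently the product of two easy forecasting tasks can be hard, and mixing weights that depend on the outcomes can be almost exponentially faster than any fixed weights.

We also show that simultaneity costs at most one exponential. For fixed $\epsilon$, after $\exp(\widetilde O(n))$ rounds TreeCal has average error $O(\epsilon\log(1/\epsilon))$ in every norm for which some forecaster reaches error $\epsilon$ in $n$ rounds.

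## 1 Introduction

Suppose a forecaster publishes a distribution over $d$ outcomes each day, and two clients audit it. Each client groups the days by forecast and compares each forecast with the average outcome of its group. The clients care about different events, so they measure the discrepancies in different norms. If the forecaster could satisfy either client quickly, can it satisfy both?

Existing results suggest that it can. Building on [Pen25], Fishelson, Golowich, Mohri and Schneider [FGMS25] showed that TreeCal is $\epsilon$-calibrated after $\exp(\widetilde O(\rho/\epsilon^2))$ rounds, where $\rho$ is an online linear optimization rate. The norm enters their analysis but not their algorithm.

The harmonic forecaster of Fishelson and Mohri [FM26] also ignores the norm. It needs $\exp(O(\gamma/\epsilon))$ rounds, where $\gamma$ measures the Hilbert transform in that norm. For the simplex with $\ell_1$ this is $d^{O(1/\epsilon)}$. Tang [Tan26] proved that its exponent has the optimal order for every $\ell_p$ ball in high dimension. Moreover, the values of $\rho$ and $\gamma$ for a sum of two norms are at most twice the sum of their individual values. So in these bounds, adding a second client costs only a polynomial factor.

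### 1.1 Our results

The optimal number of rounds behaves differently.

**Theorem 1.1** (Informal restatement of Theorems 3.1 and 4.1). *For infinitely many $d$, there are two norms on $\mathbb R^d$, each at most $\|\cdot\|_1$, with the following properties over the simplex $\Delta_d$.*

1. *For either norm and every $\epsilon\le 1/2$, some forecaster is $\epsilon$-calibrated after $\exp((\log\log d/\epsilon)^{O(1)})$ rounds.*
2. *For $T<d^{1/3}$, every forecaster can be forced to incur error $T/6$ in one of the two norms.*

At constant accuracy, $\mathrm{poly}(d)$ rounds suffice for all norms dominated by $\ell_1$ together. Two easy norms can therefore be as hard as all of these norms, up to a polynomial. The construction has several further consequences.

- **Products.** Two forecasting tasks can each be easy while their product is hard (Theorem 4.1).
- **Adaptive weights.** TreeCal and the harmonic forecaster decide in advance how much weight each stored forecast receives. For the high-dimensional Euclidean ball, fixed weights are exactly optimal [Tan26]. For one of our easy norms, every such scheme needs $d^{1/3}$ rounds when its stored forecasts are scored separately, however it chooses their values (Theorem 4.2).
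- **No subadditive characterization.** A parameter that is subadditive in the norm up to constants, such as $\rho$ or $\gamma$, cannot be polynomially related to the logarithm of the optimal horizon at constant accuracy.
- **Arbitrary conflicts.** For several norms, the subsets that can be served together may form any downward-closed family (Corollary 4.3).

The separation cannot be much more than exponential, because TreeCal is universal in the following sense.

**Theorem 1.2** (Informal restatement of Theorem 3.2). *After $\exp(\widetilde O(n/\epsilon^2))$ rounds, TreeCal is $O(\epsilon\log(1/\epsilon))$-calibrated in every norm for which the forecast set has diameter at most $1$ and some forecaster is $\epsilon$-calibrated in $n$ rounds.*

In terms of the individual horizon $n$, the worst-case joint horizon thus lies between $\exp(\exp((\log n)^{\Omega(1)}))$ and $\exp(\widetilde O(n))$. We do not close this gap. Our norms are random and our forecaster uses the minimax theorem, so we make no claim of computational efficiency.

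The proof of Theorem 1.1 has three ingredients.

1. Outcomes are strings. A test compares an outcome with a *pivot* string and inspects the first letter where they differ. Calibration against all such tests is hard.
2. We randomly color the (pivot, outcome) pairs. Each norm is blind to some colors, but together the two norms see every color.
3. A forecaster serving one norm can choose when to reuse each forecast. It does so in a way that gives the dangerous pairs a color to which that norm is blind.

The third step must work against every adversary, including one who knows the coloring. Appendix A discusses further related work.

## 2 Setup

We write $[n]=\{1,\dots,n\}$ and $[0:n]=\{0,\dots,n\}$. All implicit constants are absolute.

### 2.1 Calibration

We use the protocol of [FGMS25]. In round $t$, the forecaster announces a finitely supported distribution $\mathbf x_t$ on a convex set $\mathcal P$, determined by the past outcomes. The adversary then picks $y_t\in\mathcal P$. The error is
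$$\mathsf{Cal}_T=\sum_p\Big\|\sum_{t=1}^T\mathbf x_t(p)(y_t-p)\Big\|.$$
The *pure* error replaces $\mathbf x_t(p)$ by $\mathbb 1[p_t=p]$, where $p_t\sim\mathbf x_t$. If forecasts carry labels, the *labeled* error sums over labels instead of values. By the triangle inequality it is at least $\mathsf{Cal}_T$.

### 2.2 A family of norms

Fix $L\ge16$. Put $k=\lceil\log_2(L+1)\rceil$, $\Omega=[8]^L$ and $d=8^L$. We identify $\Omega$ with the vertices of $\Delta_d$.

A *word* is a nonempty string over $[8]$ of length at most $L$. We write $\omega_{\le\ell}$ for a prefix of $\omega$, and $\mu[v]$ for the $\mu$-mass of the outcomes extending $v$. For distinct words $v,u$ of equal length, $j(v,u)$ is the first position where they differ. Define
$$R(j)=\{2^r\lceil j/2^r\rceil:0\le r<k\}\cap[L].$$

The *colors* are $[0:L]$, and $\bot$ denotes a blank. A *table* $\Gamma$ assigns a color or a blank to each ordered pair $(v,u)$ of distinct words of equal length. We call $v$ the row and $u$ the column.

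For distinct $z,\omega\in\Omega$, consider the entries $\Gamma(z_{\le\ell},\omega_{\le\ell})$ with $\ell\in R(j(z,\omega))$. Let $\mathrm{col}(z,\omega)$ be the non-blank entry with the largest $\ell$, or $\bot$ if all are blank.

A *test* is specified by a pivot $z\in\Omega$, a map $\phi:[L]\times[8]\to\{0,1\}$, and a set $A'\subseteq[0:L]\cup\{\bot\}$. It vanishes at $z$, and elsewhere it equals
$$f_{z,\phi,A'}(\omega)=\phi(j,\omega_j)\cdot\mathbb 1[\mathrm{col}(z,\omega)\in A'],\qquad j=j(z,\omega).$$
There are fewer than $2^{13L}$ tests. For a set of colors $A$, define the norm
$$\|\mu\|_A=\max\Big\{\frac{\|\mu\|_1}{L},\ \max_{z,\ \phi,\ A'\subseteq A\cup\{\bot\}}|\langle f_{z,\phi,A'},\mu\rangle|\Big\}\le\|\mu\|_1 .$$
We denote its calibration error by $\mathsf{Cal}^A_T$.

The sets $R(j)$ are chosen so that few prefix lengths matter at any one time. For $e\in[0:L]$, let
$$\Lambda(e)=\{2^r\lfloor e/2^r\rfloor,\ 2^r\lfloor e/2^r\rfloor+2^r:0\le r<k\}\cap[L].$$
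Then $|\Lambda(e)|\le2k$, and $e\in\Lambda(e)$ when $e\ge1$.

**Lemma 2.1.** *Let $j\in[L]$ with $j\le e+1$. Every element of $R(j)$ exceeding $e$ lies in $\Lambda(e)$. If $j\le e$, so does the largest element of $R(j)\cap[e]$.*

### 2.3 Choosing the table

Draw the entries of $\Gamma$ independently, giving each color probability $L^{-2}$. An entry is then blank with probability at least $1-2/L$.

Let $1/\delta\ge3$ be an integer, and put
$$h=k/\delta^2,\qquad K=L^{2h}.$$
Note that $K\ge\max\{L^6,100L/\delta^2\}$. A set of words is *thin* if it is contained in the set of prefixes of some $1/\delta$ outcomes. For thin $Z,U$ and a color $c$, define
$$C(Z,U)=\{(v,u)\in Z\times U:\ v\ne u,\ |v|=|u|\in R(j(v,u))\},$$
$$\kappa_c(Z,U)=\prod_{(v,u)\in C(Z,U)}L^2\,\mathbb 1[\Gamma(v,u)=c].$$
Each pair of outcomes contributes at most $k$ pairs of prefixes to $C(Z,U)$. Hence $|C(Z,U)|\le h$ and $\kappa_c\le K$. Over a random table, $\kappa_c(Z,U)$ has mean one, and weighting by it conditions the entries in $C(Z,U)$ to equal $c$.

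An *item* is a pair $(U,\omega)$ with $U$ thin and $\omega\in\Omega$. A *query* is a function of items of the form
$$F(U,\omega)=\kappa_c(Z,U)\,\kappa_c(Z',U)\,f(\omega)\in[0,K^2],$$
where $c$ is a color, $Z,Z'$ are thin, and $f$ is a test or the constant $1$. For a set of words $W$, let $F^W$ be the expectation of $F$ after redrawing every entry whose row and column both lie outside $W$. The remaining entries are called *frozen*.

**Lemma 2.2.** *There is a table with the following property. For every $\delta$, every distribution $\mathcal D$ on items, and every set of words $V$, there is $W\supseteq V$ with $|W|\le K^{23}(|V|+1)$ such that*
$$|\mathbb E_{\mathcal D}[F-F^W]|\le1/K\qquad\text{for every query }F.$$

We fix such a table from now on. Both lemmas are proved in Appendix B.

## 3 Main result

### 3.1 Algorithm description

Fix a color $c$ and the parameter $\delta$. We describe the algorithm in the *announced-mean game*, where the forecaster sees $q_t\in\Delta_d$ before choosing its weights and is scored against $q_t$. Appendix C.6 removes the announcement.

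**Intervals.** Set
$$H=1/\delta,\qquad w=h^{10},\qquad m=h^{12},\qquad S=L/\delta^2,\qquad T_0=SH^m.$$
Arrange the rounds in an $H$-ary tree of intervals of depth $m$, whose leaves contain $S$ rounds each. Let $I_i(t)$ and $I_i(s)$ be the level-$i$ intervals containing a round $t$ and a leaf $s$.

An interval $I$ is *inner* if it has both a preceding sibling $I^-$ and a following sibling $I^+$. Let $\mathcal J(s)$ be the set of levels $i$ at which $I_i(s)$ is inner.

Divide the levels $1,\dots,m$ into $h^2$ consecutive *windows* of $w$ levels. Put $N_a=(wK^{30})^a$. For a level $i$ in window $a\in[h^2]$, put $\theta_i=K^{-26}/N_{a-1}$.

**Heavy words.** Let $\bar q_B$ be the average of $q_t$ over an interval $B$. Define
$$U_t=\{u:q_t[u]\ge\delta\},\qquad Z_s=\Big\{v:\frac1m\sum_{i\in\mathcal J(s)}\bar q_{I_i(s)^-}[v]\ge\delta\Big\}.$$
Both sets are thin and closed under taking prefixes.

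We discard words that have been used too often. Let $U_t^i$ consist of those $u\in U_t$ for which the rounds $t'\le t$ in $I_i(t)$ with $u\in U_{t'}$ make up at most a $\theta_i$ fraction of $I_i(t)$. Define $Z_s^i$ in the same way, counting leaves $s'\le s$ in $I_i(s)$.

Write $\kappa_i(s,t)=\kappa_c(Z_s^i,U_t^i)$, and define
$$M_s^\pm=\frac1m\sum_{i\in\mathcal J(s)}\ \operatorname*{avg}_{t\in I_i(s)^\pm}\kappa_i(s,t)\,q_t .$$

**Algorithm 1.**

- At leaf $s$, store the forecast $p_s=M_s^-/\|M_s^-\|_1$. If $M_s^-=0$, store any forecast.
- In round $t$, consider each level $i$ for which $I_i(t)=I^+$ for an inner interval $I$. Let $\bar\kappa_i(t)$ be the average of $\kappa_i(s,t)$ over the leaves $s\subseteq I$. Give each such leaf the weight
$$x_t(s)=\frac{\kappa_i(s,t)}{mH^{m-i}\max\{1,\bar\kappa_i(t)\}}.$$
- Put the remaining weight on a fixed default forecast.

Each level uses weight at most $1/m$. Everything needed in round $t$ is determined by $q_1,\dots,q_t$.

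### 3.2 Main result

**Theorem 3.1** (Main theorem). *There is an absolute constant $C$ such that, for every color $c$, every $\epsilon\in(0,1/2]$ and every*
$$T\ge\exp\big((\log L/\epsilon)^C\big),$$
*some forecaster over $\Delta_d$ guarantees $\mathsf{Cal}_T^A\le\epsilon T$ for all outcome sequences and all $A\not\ni c$. The same bound is achievable for the expected pure error against an adaptive adversary who plays vertices.*

The next theorem, proved in Appendix E, bounds the price of serving all norms.

**Theorem 3.2.** *Let $\mathcal P$ be a convex set of diameter at most $1$ in some norm, and let $\epsilon\in(0,1/8]$. Suppose some forecaster guarantees $\mathsf{Cal}_n\le\epsilon n$ in this norm. Run TreeCal with arity $H=\lceil1/\epsilon\rceil$ and depth $m\ge Cn\epsilon^{-2}\log^2(n/\epsilon)$, for an absolute constant $C$. Then at $T=H^m$,*
$$\mathsf{Cal}_T=O(\epsilon\log(1/\epsilon))\cdot T.$$

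### 3.3 Outline of the proof of Theorem 3.1

**Step 1: Comparing past and future.** Up to normalization, $p_s$ equals $M_s^-$ and is scored against $M_s^+$. We must show that, for most $s$, no test blind to $c$ distinguishes these two vectors.

**Step 2: Redrawing the table.** By Lemma 2.2, inside each interval the table behaves as if freshly drawn, apart from a short list of words. We accumulate these lists along the path to $s$. A word is *old* if it was listed before the current window.

**Step 3: Only old prefixes matter.** If the pivot and the outcome share a prefix that is not old, the weight $\kappa_i$ typically forces their color to be $c$. The test then vanishes. By Lemma 2.1, the main way this can fail is that one of $O(k)$ particular prefixes joins the list in the current window. That happens in few windows.

**Step 4: Old prefixes carry little information.** What remains of the test is a function of one of a few statistics, each with few values. An entropy argument shows that their distributions nearly agree on $I_i(s)^-$ and $I_i(s)^+$ at most levels.

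## 4 Lower bound

The results of this section are proved in Appendix D.

**Theorem 4.1.** *Let $T<2^L=d^{1/3}$. There is an oblivious random adversary over $\Delta_d$ such that, whenever $A_1\cup\dots\cup A_r=[0:L]$, every forecaster has*
$$\sum_{a=1}^r\mathbb E\,\mathsf{Cal}_T^{A_a}\ge T/3.$$
*For $r=2$, consider also the product $\Delta_d\times\Delta_d$ with norm $\|(\mu,\mu')\|=\|\mu\|_{A_1}+\|\mu'\|_{A_2}$. There, an oblivious adversary forces expected error at least $T/5$.*

Theorem 1.1 follows by taking any nonempty proper set of colors and its complement.

Say that a forecaster has *fixed weights* if it gives label $b$ a weight $x_t(b)$ chosen before play. The forecast attached to $b$ may depend arbitrarily on the norm and on the history before its first use. The analyses of [FGMS25] and [FM26] bound the labeled error of such forecasters.

**Theorem 4.2.** *There is a color $c$ with the following property. For $A=[0:L]\setminus\{c\}$ and $T<d^{1/3}$, every forecaster with fixed weights has expected labeled $\|\cdot\|_A$-error at least $T/10$ against the adversary of Theorem 4.1.*

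**Corollary 4.3.** *Let $\mathcal K$ be a nonempty downward-closed family of subsets of $[r]$ with at most $L+1$ maximal members. There are $r$ norms such that:*

- *for $J\in\mathcal K$, one forecaster meets the guarantee of Theorem 3.1 in all norms indexed by $J$;*
- *for $J\notin\mathcal K$ and $T<d^{1/3}$, the expected errors in these norms can be forced to sum to at least $T/3$.*

## A Additional Related Work

**Algorithms.** Adversarial calibration goes back to [FV98]. Our tree of intervals comes from [DDFG24, PR24, Pen25, FGMS25]. The idea of using one forecast across many future time scales, and computing it from the mirrored past, is due to [FM26]. The reduction to announced means is Hart's minimax argument [Har22]. The new ingredients are the multiscale coloring and the selection weights $\kappa_i$.

**Lower bounds.** Randomly labeled trees were used in [Pen25]. Scoring a forecast with a fresh test for each round in which it is played is due to Zou, and was extended to general norms by Tang; see [Tan26, Section 1.2]. Appendix D applies this method to our tests.

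**Closure properties and random tables.** Littlestone dimension is stable under Boolean combinations, whereas threshold dimension can grow exponentially [ABMS20, GGKM21]. Splitting a hard pattern by a random coloring is in the spirit of those examples. Here the absence of a hard pattern is not enough, since we need a forecaster that succeeds against all sequences of mixtures. Lemma 2.2 resembles presampling for random oracles [Unr07].

## B Proofs of preliminary results

*Proof of Lemma 2.1.* Suppose $\ell=2^r\lceil j/2^r\rceil>e$. Then $\ell-2^r\le j-1\le e<\ell$, so $\ell=2^r\lfloor e/2^r\rfloor+2^r$.

Now suppose $j\le e$, and take the largest $r<k$ with $\ell=2^r\lceil j/2^r\rceil\le e$. The interval $[j,e]$ contains no multiple of $2^{r+1}$; for $r=k-1$ this holds because $2^k>L$. So it contains exactly one multiple of $2^r$, and $\ell=2^r\lfloor e/2^r\rfloor$. ∎

*Proof of Lemma 2.2.* The *columns* of an item $(U,\omega)$ are the words of $U$ and the prefixes of $\omega$. The *rows* of a query are the words of $Z\cup Z'$ and the prefixes of its pivot, if it has one. Evaluating a query on an item reads only entries in these rows and columns. Each item has at most $K$ columns, and each query has at most $K$ rows. The numbers of words, items and queries are each at most $2^{22L/\delta}\le e^K$.

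Let $n=K^{21}$. A *candidate* consists of:

- a set $W_0$ of $M\ge0$ words;
- a list of $n$ items, in which each word outside $W_0$ is a column of at most a $2K^{-10}$ fraction;
- queries $F_1,\dots,F_{M+n}$.

Let $W_r$ be $W_{r-1}$ together with the rows of $F_r$. The candidate *succeeds* if, for every $r$, the list average of $F_r-F_r^{W_{r-1}}$ exceeds $1/(2K)$ in absolute value.

Fix a candidate and condition on the entries frozen by $W_{r-1}$. These determine whether the first $r-1$ requirements hold. The list average of $F_r$ is then a function of the independent unfrozen parts of the columns. Changing column $u$ changes it by at most $K^2\lambda_u$, where $\lambda_u\le2K^{-10}$ is the fraction of items with that column.

Since $\sum_u\lambda_u\le K$, the squares of these bounds sum to at most $2K^{-5}$. By McDiarmid's inequality, requirement $r$ has conditional probability at most $2e^{-K^3/4}\le e^{-3K}$.

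There are at most $e^{2K(M+n)}$ candidates with a given $M$. So some candidate succeeds with probability at most $\sum_{M\geq 0}e^{-K(M+n)}\le e^{-K}$. The sum of these bounds over all $\delta$ is less than one. Fix a table for which no candidate succeeds.

Given $\mathcal D$ and $V$, let $W_0$ consist of $V$ and the words that are columns with $\mathcal D$-probability at least $K^{-10}$. Then $M=|W_0|\le|V|+K^{11}$. While some query violates the conclusion for the current set, add its rows to the set. No query is chosen twice, because $F^W=F$ once $W$ contains the rows of $F$.

Suppose this process lasts $M+n$ steps. Draw $n$ items from $\mathcal D$. By Hoeffding's inequality, each of the following has probability at most $e^{-2K}$:

- a given word outside $W_0$ is a column of more than a $2K^{-10}$ fraction of the sample;
- the sample average of a given $F_r-F_r^{W_{r-1}}$ is at least $1/(2K)$ from its mean.

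There are at most $2e^K$ such events, so some sample avoids them all. That sample gives a successful candidate, a contradiction. Hence the process stops with $|W|\le M+K(M+n)\le K^{23}(|V|+1)$. ∎

## C Proof of Theorem 3.1

Until Section C.6, assume $k/L\le\delta$ and fix an arbitrary sequence $q_1,\dots,q_{T_0}$. Let $s$ be a uniformly random leaf, and write $I_i=I_i(s)$. A term involving $I_i^\pm$ is read as zero when $I_i$ is not inner.

For an interval $B$, let $\mu_B$ be the law of $(t,\omega)$ with $t$ uniform in $B$ and $\omega\sim q_t$. For a function $\psi$ of $(t,\omega)$, let $\psi_B$ be its law under $\mu_B$.

### C.1 Martingale estimates

The first estimate is a discrete form of Khasminskii's lemma.

**Lemma C.1.** *Consider $Q$ finite nonnegative sequences $(X_i)$, adapted to a filtration $(\mathcal G_i)$. Suppose each satisfies $\mathbb E[\sum_{i'\ge i}X_{i'}\mid\mathcal G_i]\le\beta$ for all $i$. Then the expected maximum of their sums is at most $2\beta\log(2Q)$.*

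*Proof.* We have $(\sum_iX_i)^r\le r!\sum_{i_1\le\dots\le i_r}X_{i_1}\cdots X_{i_r}$. Summing out the indices from last to first gives $\mathbb E(\sum_iX_i)^r\le r!\beta^r$. Hence $\mathbb E\exp(\sum_iX_i/(2\beta))\le2$. Sum over the $Q$ sequences and apply Jensen's inequality. ∎

The vectors $\psi_{I_i}$ form a martingale. For $i<i'$, Pinsker's inequality therefore gives
$$\mathbb E\big[\|\psi_{I_{i'}}-\psi_{I_i}\|_1^2\mid I_i\big]\le2\big(\mathrm{Ent}(\psi_{I_i})-\mathbb E[\mathrm{Ent}(\psi_{I_{i'}})\mid I_i]\big),\tag{1}$$
where $\mathrm{Ent}$ is Shannon entropy.

**Lemma C.2.** *Condition on $I_{i_0}$, and let $\psi$ range over at most $Q$ functions. Then*
$$\mathbb E\max_\psi\frac1n\sum_{i=i_0+1}^{i_0+n}\|\psi_{I_i^+}-\psi_{I_i^-}\|_2=O\big(\sqrt{\log(2Q)/n}\big).$$
*If each $\psi$ takes at most $Q$ values, the same expression with the $\ell_1$ norm is $O(\log(2Q)/\sqrt n)$.*

*Proof.* In either norm, let $X_i=\|\psi_{I_i^+}-\psi_{I_i^-}\|^2\le4$. Comparing both siblings with their parent gives
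$$\mathbb E[X_i\mid I_{i-1}]\le4\,\mathbb E\big[\|\psi_{I_i}-\psi_{I_{i-1}}\|^2\mid I_{i-1}\big].$$
In $\ell_2$, orthogonality of martingale increments lets us take $\beta=8$ in Lemma C.1. In $\ell_1$, inequality (1) lets us take $\beta=4+8\log Q$. Now apply Cauchy–Schwarz. ∎

### C.2 Old and new words

For an interval $B$ whose level $i$ lies in window $a$, let $B^\circ$ be its ancestor at level $(a-1)w$.

Call a word *frequent* in $B$ if it lies in $U_t$ for more than a $\theta_i$ fraction of the rounds of $B$, or in $Z_s$ for more than a $\theta_i$ fraction of its leaves. There are at most $2L/(\delta\theta_i)\le K^{27}N_{a-1}$ frequent words. A word that is not frequent in $B$ is never discarded when forming $U_t^i$ or $Z_s^i$ inside $B$.

We define sets of words from the root down, starting with $V(\text{root})=\emptyset$.

- $W(B)$ is given by Lemma 2.2, applied to $V(B^\circ)$ and the law of $(U_t^i,\omega)$ under $\mu_B$.
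- $V(I)$ is the prefix closure of the following words: those of $V(\text{parent of }I)$ and, for every child $B$ of that parent, those of $W(B)$ and those frequent in $B$.

Siblings have the same set $V$, and these sets grow along every path. They are used only in the analysis.

By induction, $|V(I)|+1\le N_a$ throughout window $a$. Indeed $|W(B)|\le K^{23}N_{a-1}$, so each of the $w$ levels adds at most $2LHK^{27}N_{a-1}\le K^{29}N_{a-1}$ words. Put $N=N_{h^2}$. Since $\log K\le2h^2$,
$$\log(KN)=O(h^4).\tag{2}$$

Fix an inner interval $I$ at level $i$, and let $B\in\{I^-,I^+\}$. Then
$$V(I^\circ)\subseteq W(B)\subseteq V(I).$$
Call the words of $V(I^\circ)$ *old* and those of $V(I)\setminus V(I^\circ)$ *new*.

A round $t\in B$ is *clean* if $U_t^i$ avoids $W(B)$. A leaf $s\subseteq I$ is *clean* if $Z_s^i$ avoids $W(I^-)\cup W(I^+)$. Each word survives the discarding in at most a $\theta_i$ fraction of the rounds or leaves. Hence
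$$\Pr_{t\in B}[t\text{ is not clean}]\le K^{-3},\qquad\Pr_{s\subseteq I}[s\text{ is not clean}]\le2K^{-3}.\tag{3}$$
When $s$ and $t$ are both clean, $W(B)$ freezes no entry of $C(Z_s^i,U_t^i)$.

**Lemma C.3.** *If $s$ is clean, then $\operatorname{avg}_{t\in B}\kappa_i(s,t)=1\pm O(1/K)$. Moreover, $\operatorname{avg}_{t\in I^+}|\bar\kappa_i(t)-1|=O(\delta)$.*

*Proof.* For clean $s$ and $t$, the redrawn mean of $\kappa_i(s,t)$ is one. Lemma 2.2 and (3) give the first claim.

If $s,s',t$ are clean and $Z_s^i\cap Z_{s'}^i=\emptyset$, the redrawn mean of $\kappa_i(s,t)\kappa_i(s',t)$ is also one. For such $s,s'$, the same argument gives
$$\operatorname*{avg}_{t\in I^+}(\kappa_i(s,t)-1)(\kappa_i(s',t)-1)=O(1/K).$$
The other pairs $(s,s')$ form at most a $4K^{-3}+K\theta_i\le5K^{-3}$ fraction, and each contributes at most $K^2$. Averaging over pairs gives $\operatorname{avg}_t(\bar\kappa_i(t)-1)^2=O(1/K)=O(\delta^2)$. ∎

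### C.3 An idealized test

Keep $I$ and $B$ as above. Fix a leaf $s\subseteq I$ and a test $f=f_{z,\phi,A'}$ with $c\notin A'$. Define the following, allowing empty prefixes:

- $e^*$, the length of the longest prefix of $z$ in $Z_s$;
- $e=e(t,\omega)$, the length of the longest prefix of $\omega$ in $U_t$;
- $e'=\min\{e,e^*\}$;
- $v$, the longest old prefix of $z$.

Let $\widetilde\Gamma$ agree with $\Gamma$ on entries whose row or column is old. Its other entries equal $c$ at lengths at most $e'$, and are blank at greater lengths.

If $\omega\ne z$ and $j(z,\omega)\le|v|+1$, let $G(t,\omega)$ be $f(\omega)$ evaluated with the table $\widetilde\Gamma$. Otherwise let $G(t,\omega)=0$.

Call $(t,\omega)$ *regular* if:

- **(R1)** the longest common prefix of $z$ and $\omega$ is empty or lies in $U_t\cap Z_s\cap V(I)$;
- **(R2)** no $\omega_{\le\ell}$ with $\ell\in\Lambda(e')$ is new;
- **(R3)** no $z_{\le\ell}$ with $\ell\in\Lambda(e')$ is new.

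**Lemma C.4.** *If $s$ is clean, then*
$$\Big|\operatorname*{avg}_{t\in B}\kappa_i(s,t)\langle f,q_t\rangle-\mathbb E_{\mu_B}G\Big|\le O(\delta)+\mu_B(\text{irregular}).$$

*Proof.* Apply Lemma 2.2 to the query $F(U,\omega)=\kappa_c(Z_s^i,U)f(\omega)$. By (3), at a total cost of $O(1/K)$ we may replace $F$ by $F^{W(B)}$ and consider only clean $t$.

For such $t$, the value $F^{W(B)}(U_t^i,\omega)$ lies in $[0,1]$. It is the mean of $f(\omega)$ in the following experiment: set the entries of $C(Z_s^i,U_t^i)$ to $c$, and redraw the other unfrozen entries. It suffices to show that, for regular $(t,\omega)$, the experiment gives $f(\omega)=G(t,\omega)$ with probability at least $1-2k/L$.

Both sides vanish when $\omega=z$. Otherwise let $j=j(z,\omega)$. By (R1), $j\le e'+1$, so Lemma 2.1 applies. For $\ell\in R(j)\cap\Lambda(e')$, conditions (R2) and (R3) leave two possibilities:

- **(a)** One of $z_{\le\ell},\omega_{\le\ell}$ is old. Then the entries for $(z,\omega)$ at length $\ell$ and at all shorter lengths are frozen, and they agree with $\widetilde\Gamma$.
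- **(b)** Both words lie outside $V(I)$. Then the entry at length $\ell$ is not frozen, and neither word is frequent in $I$ or $B$.

First take $\ell\in R(j)$ with $\ell>e'$. In case (b), the entry is outside $C(Z_s^i,U_t^i)$, by the definition of $e'$. It is therefore redrawn, and is blank with probability at least $1-2/L$. So with probability at least $1-2k/L$, all entries at these lengths agree with $\widetilde\Gamma$.

If $j=e'+1$, there are no other lengths to consider. Otherwise let $\ell$ be the largest element of $R(j)\cap[e']$. In case (a), all remaining entries agree with $\widetilde\Gamma$. In case (b), we have $z_{\le\ell}\in Z_s^i$ and $\omega_{\le\ell}\in U_t^i$. The entry then equals $c$ in both tables, and shorter lengths do not affect the color.

Thus $\mathrm{col}(z,\omega)$ agrees with its value under $\widetilde\Gamma$ with the required probability. This finishes the proof when $j\le|v|+1$.

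If $j>|v|+1$, then (R1) shows that $z_{\le j-1}$ is new. By (R3), $j-1\ne e'$, so $j\le e'$. No prefix of $z$ or $\omega$ of length at least $j$ is old. The color under $\widetilde\Gamma$ is therefore $c$, and the test vanishes, as does $G$. ∎

**Lemma C.5.** *There is a function $\psi^v$ of $(t,\omega)$, depending only on $v$ and $I^\circ$ and taking at most $KN$ values, such that $G$ is a $\{0,1\}$-valued function of $\psi^v$.*

*Proof.* Let $j^*$ be one more than the length of the longest common prefix of $v$ and $\omega$. If $j^*=L+1$, then $\omega=z$ and $G=0$, and $\psi^v$ records only $j^*$. Otherwise $\psi^v$ records:

- $j^*$ and the letter $\omega_{j^*}$;
- $e(t,\omega)$ and the longest old prefix $u$ of $\omega$;
- the non-blank entry $\Gamma(v_{\le\ell},\omega_{\le\ell})$ with the largest $\ell\in R(j^*)\cap[|v|]$, or $\bot$ if there is none.

This gives at most $8(L+2)^3N\le KN$ values.

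If $\omega_{j^*}=z_{j^*}$, then $G=0$. Otherwise $j(z,\omega)=j^*\le|v|+1$. The relevant entries of $\widetilde\Gamma$ at lengths above $|v|$ are determined by $z,e^*,u$ and $e$. If they are all blank, the color is the recorded entry. Since $f$ and $e^*$ are fixed, $\psi^v$ determines $G$. ∎

### C.4 Irregular pairs are rare

Regularity depends on the test only through its pivot.

**Lemma C.6.** $\displaystyle\mathbb E_s\max_z\frac1m\sum_{i\in\mathcal J(s)}\sum_\pm\mu_{I_i^\pm}(\text{irregular})=O(\delta).$

*Proof.* We treat the three conditions separately.

**(R1).** If this fails, then $\omega$ extends the shortest prefix of $z$ outside one of $U_t$, $V(I_i)$ and $Z_s$.

For $U_t$, this has probability less than $\delta$. For $V(I_i)$, the prefix is not frequent in $I_i^\pm$, so the probability is at most $\theta_i+\delta$.

For $Z_s$, the prefix $u$ does not depend on $i$, and $\frac1m\sum_i\bar q_{I_i^-}[u]<\delta$ by the definition of $Z_s$. Apply the $\ell_2$ case of Lemma C.2 to the $L$ functions $\omega\mapsto\omega_{\le\ell}$. This gives
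$$\mathbb E_s\max_u\frac1m\sum_i\big|\bar q_{I_i^+}[u]-\bar q_{I_i^-}[u]\big|=O(\sqrt{k/m})=O(\delta),$$
which handles the intervals $I_i^+$.

**(R2).** Fix a value of $e^*$. Let $b(B)$ be the $\mu_B$-probability that some $\omega_{\le\ell}$ with $\ell\in\Lambda(e')$ lies in $V(B)\setminus V(B^\circ)$.

Along a path of intervals, a word is new in at most one window. A fixed pair $(t,\omega)$ therefore satisfies this event for at most $2kw$ of the intervals containing $t$. Hence
$$\mathbb E\Big[\sum_{i'>i}b(I_{i'})\ \Big|\ I_i\Big]\le2kw.$$

Let $X_i=b(I_i^-)+b(I_i^+)\le2$. Then $\mathbb E[X_i\mid I_{i-1}]\le2\,\mathbb E[b(I_i)\mid I_{i-1}]$, so Lemma C.1 applies with $\beta=6kw$. Taking the maximum over the $L+1$ values of $e^*$, the contribution is $O(k^2w/m)=O(\delta)$.

**(R3).** Fix $s$ and $z$. Failure at level $i$ is an event of the form $e(t,\omega)\in E_i$. Each value of $e$ lies in at most $2kw$ of the sets $E_i$, again because a word is new in at most one window.

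Let $\pi_B$ be the law of $e$ under $\mu_B$. Divide the levels into $h$ consecutive groups of $hw$ levels. Let $\widehat I_i$ be the ancestor of $I_i$ at the level just before its group starts. Within a group $\widehat I_i$ is constant, so each group contributes at most $2kw$ to $\sum_i\pi_{\widehat I_i}(E_i)$. Thus
$$\frac1m\sum_i\pi_{\widehat I_i}(E_i)\le\frac{2k}{h}=O(\delta).$$

Replacing $\pi_{\widehat I_i}$ by $\pi_{I_i^\pm}$ costs at most $\|\pi_{I_i^\pm}-\pi_{\widehat I_i}\|_1$, which does not depend on $z$. Its expectation is at most $\mathbb E\|\pi_{I_i}-\pi_{\widehat I_i}\|_1$. By (1), this is at most $\sqrt{2D}$, where $D$ is the expected drop in the entropy of $\pi$ across the group. These drops sum to at most $\log(L+1)\le k$. The average cost is therefore at most $\sqrt{2k/h}=O(\delta)$. ∎

### C.5 The announced-mean guarantee

Let $|\mu|_c$ be the maximum of $|\langle f,\mu\rangle|$ over the tests with $c\notin A'$.

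**Lemma C.7.** *Algorithm 1 guarantees*
$$\sum_b\Big|\sum_tx_t(b)(q_t-p_b)\Big|_c=O(\delta T_0),$$
*where $b$ ranges over the leaves and the default forecast.*

*Proof.* We first show that
$$\mathbb E_s|M_s^+-M_s^-|_c=O(\delta).\tag{4}$$
By (3), the levels at which $s$ is not clean contribute $O(K\cdot K^{-3})$ in expectation. At the other levels, Lemmas C.4 and C.6 let us replace each test by its idealization $G$, at expected cost $O(\delta)$.

By Lemma C.5, the remaining average over one window is at most
$$\max_v\frac1w\sum_{i\text{ in the window}}\|\psi^v_{I_i^+}-\psi^v_{I_i^-}\|_1.$$
Conditional on the interval at which the window starts, $v$ ranges over a fixed set of size at most $N$. By Lemma C.2 and (2), the expectation is $O(h^4/\sqrt w)=O(1/h)=O(\delta)$. This proves (4).

Lemma C.3 and (3) also give
$$\mathbb E_s\big|\|M_s^+\|_1-\|M_s^-\|_1\big|=O(\delta).\tag{5}$$

Let $\tilde x_t(s)$ be the weight $x_t(s)$ without the factor $\max\{1,\bar\kappa_i(t)\}$. Since $M_s^-=\|M_s^-\|_1p_s$,
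$$\sum_t\tilde x_t(s)(q_t-p_s)=S\Big(M_s^+-M_s^-+\big(\|M_s^-\|_1-\|M_s^+\|_1\big)p_s\Big).$$
By (4) and (5), the seminorms of these vectors sum to $O(\delta T_0)$.

By Lemma C.3, $\sum_{t,s}|x_t(s)-\tilde x_t(s)|=O(\delta T_0)$. Among the children of any interval, only the first two are not of the form $I^+$ with $I$ inner. So, again by Lemma C.3, the default forecast has total weight at most $2T_0/H+O(\delta T_0)$. Each unit of weight changes the error by at most one, and the lemma follows. ∎

### C.6 Proof of the main theorem

Choose $\delta$ to be a sufficiently small constant multiple of $\epsilon$, with $1/\delta$ an integer.

If $k/L>\delta$, then $L=O(\delta^{-2})$. The known $\ell_1$ guarantee, with horizon $d^{O(1/\epsilon)}$ for both the ordinary and the pure error [FM26], then proves the theorem. So assume $k/L\le\delta$.

Consider the $T_0$-round pure game in which outcomes are vertices and forecasts lie in a finite $\ell_1$ $\delta$-net of $\Delta_d$. The payoff is the error in $\|\cdot\|_A$ for $A=[0:L]\setminus\{c\}$, which dominates the other norms in the statement. This game is finite. By the minimax theorem, it suffices to respond to a known randomized adversary.

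Let $q_t$ be the conditional mean of $y_t$ given the forecaster's history. Run Algorithm 1, draw a label $b_t\sim x_t$, and play the net point nearest to $p_{b_t}$. For a label $b$ and a test $f$, the variables
$$D_t=\mathbb 1[b_t=b]\langle f,y_t-p_b\rangle-x_t(b)\langle f,q_t-p_b\rangle$$
are martingale differences, read as zero before $p_b$ is stored. They satisfy $|D_t|\le2$ and have conditional variance at most $x_t(b)$.

It follows that $\exp(\pm\delta\sum_tD_t-\delta^2\sum_tx_t(b))$ has mean at most one. Summing over tests and signs and using Jensen's inequality,
$$\mathbb E\max_f\Big|\sum_tD_t\Big|\le O(L/\delta)+\delta\,\mathbb E\sum_tx_t(b).$$
The sum over the $T_0/S+1$ labels is $O(\delta T_0)$.

Rounding to the net costs at most $\delta T_0$. The term $\|\cdot\|_1/L$ in the norm costs at most $2T_0/L$. Together with Lemma C.7, the expected pure error is $O(\delta T_0)$. The minimax theorem now gives one randomized forecaster with this guarantee against every adversary.

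For general outcomes $y_t\in\Delta_d$, simulate this forecaster on independent vertices $\omega^t\sim y_t$. Let $\mathbf x_t$ be the law of its forecast $p_t$, which is determined by $y_1,\dots,y_{t-1}$. For every outcome sequence,
$$\sum_t\mathbf x_t(p)(y_t-p)=\mathbb E\sum_t\mathbb 1[p_t=p](\omega^t-p).$$
By Jensen's inequality, $\mathsf{Cal}^A_{T_0}=O(\delta T_0)$.

Finally, restart every $T_0$ rounds. The error is then $O(\delta T)$ for every
$$T\ge T_0/\delta=\exp\big(O(h^{12}\log(1/\delta))\big).$$
Since $h=O(\log L/\epsilon^2)$, the theorem follows. ∎

## D Proofs for Section 4

*Proof of Theorem 4.1.* For each binary string $\sigma$ of length less than $L$, independently draw a uniform ordered pair $(\xi_{\sigma0},\xi_{\sigma1})$ of distinct letters. View $t\in[0:2^L-1]$ as an $L$-bit string, and let
$$\omega^t=(\xi_{t_{\le1}},\dots,\xi_{t_{\le L}}).$$
The adversary plays $y_t=\omega^t$ for $t\in[T]$.

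For a round $s\in[T]$, take the pivot $z=\omega^{s-1}$. For each prefix of $s-1$ of the form $\sigma0$, set $\phi(|\sigma|+1,\xi_{\sigma1})=1$. Set $\phi=0$ elsewhere. Let $g_s$ be the resulting test with all colors and the blank allowed. It has two properties.

1. For every $t\ge s$, we have $g_s(\omega^t)=1$. Indeed, at the first bit where $s-1$ and $t$ differ, they have prefixes $\sigma0$ and $\sigma1$ respectively.
2. For every fixed $\omega$, we have $\mathbb E[g_s(\omega)\mid\omega^0,\dots,\omega^{s-1}]\le1/7$. Indeed, each letter $\xi_{\sigma1}$ used by $\phi$ is still uniform on seven values.

Partition the colors and the blank into sets $A'_a\subseteq A_a\cup\{\bot\}$. Then $g_s=\sum_af_{z,\phi,A'_a}$, so $\langle g_s,\mu\rangle\le\sum_a\|\mu\|_{A_a}$ for every $\mu$.

Let $n_p=\sum_t\mathbf x_t(p)$ and $\nu_p=\sum_t\mathbf x_t(p)y_t/n_p$. Since $g_s\ge0$, property 1 gives
$$\sum_a\mathsf{Cal}_T^{A_a}\ge\sum_{p,s}\mathbf x_s(p)\langle g_s,\nu_p-p\rangle\ge\sum_p\frac1{n_p}\sum_{s\le t}\mathbf x_s(p)\mathbf x_t(p)-\sum_{p,s}\mathbf x_s(p)\langle g_s,p\rangle.\tag{6}$$
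The first term on the right is at least $\sum_pn_p/2=T/2$. By property 2, the second has expectation at most $T/7$. The difference exceeds $T/3$.

In the product problem, play $(\omega^t,\omega^t)$ and apply $f_{z,\phi,A'_a}$ to coordinate $a$. The first term is unchanged. Each of the two tests is at most $g_s$, so the second term has expectation at most $2T/7$. The difference exceeds $T/5$. ∎

*Proof of Theorem 4.2.* For $t\ge s$, the law of $(\omega^{s-1},\omega^t)$ depends only on the first position $j$ where $s-1$ and $t$ differ. For each of the $L$ values of $j$, at most one color has probability greater than $1/2$. There are $L+1$ colors, so some color $c$ has probability at most $1/2$ for every $j$.

Let $f_s\le g_s$ be the test obtained from $g_s$ by disallowing $c$. Then $\mathbb Ef_s(\omega^t)\ge1/2$ for all $t\ge s$. Repeat (6) with $f_s$, summing over labels. The weights are deterministic, so expectations can be taken term by term. The expected labeled error is at least $T/4-T/7>T/10$. ∎

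*Proof of Corollary 4.3.* List the maximal members as $J_0,\dots,J_L$, with repetitions if needed. Let $A_a=\{c:a\notin J_c\}$.

If $J\subseteq J_c$, then $c\notin A_a$ for all $a\in J$, and Theorem 3.1 applies. If $J\notin\mathcal K$, then the sets $A_a$ with $a\in J$ cover all colors, and Theorem 4.1 applies. ∎

## E Proof of Theorem 3.2

Translate $\mathcal P$ so that it contains $0$. Regard each $y\in\mathcal P$ as the function $g\mapsto\langle g,y\rangle\in[-1,1]$ on the dual unit ball.

Consider a complete binary tree whose internal vertices carry a vector $g$ in that ball and a threshold $\tau$. The tree is *$\alpha$-shattered* if, for every sign path $\sigma$, some $y_\sigma\in\mathcal P$ satisfies $\sigma_i(\langle g_i,y_\sigma\rangle-\tau_i)\ge\alpha/2$ at every vertex of the path. Let $\mathrm{fat}_\alpha$ be the largest depth of such a tree.

We use three results of [RST15]: sequential symmetrization, the finite-class bound, and the bound $(2em/\alpha)^{\mathrm{fat}_\alpha}$ on sequential covering numbers. Together they show that, for $\alpha\in(0,1]$ and every adapted sequence $g_1,\dots,g_m$ in the dual unit ball,
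$$\mathbb E\sup_{y\in\mathcal P}\frac1m\sum_{i=1}^m\langle g_i-\mathbb E_{i-1}g_i,y\rangle\le2\alpha+2\sqrt{\frac{2\,\mathrm{fat}_\alpha\log(2em/\alpha)}m}.\tag{7}$$

**Lemma E.1.** *Under the hypothesis of Theorem 3.2, $\mathrm{fat}_{8\epsilon}<nb$, where $b=\lceil\log_2(1/\epsilon)\rceil$.*

*Proof.* Suppose a tree of depth $nb$ is $8\epsilon$-shattered. The adversary descends it by $b$ steps per round.

From the current vertex, each forecast $p$ determines a continuation of length $b$, by following the signs of $\langle g,p\rangle-\tau$ with ties broken arbitrarily. The adversary takes a continuation of $\mathbf x_t$-mass at most $2^{-b}\le\epsilon$. It then plays any $y_\sigma$ with $\sigma$ extending the path so far.

Say that $p$ is *refuted* in round $t$ if its continuation differs from the chosen one. At the first disagreement we obtain a vector $g$ in the dual unit ball such that
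$$\langle g,y_{t'}-p\rangle\ge4\epsilon\qquad\text{for all }t'\ge t.$$

Test each forecast with the vector from its first refutation. The total weight placed on forecasts that have not yet been refuted is at most $\epsilon n$. Therefore
$$\mathsf{Cal}_n\ge4\epsilon(1-\epsilon)n-\epsilon n>\epsilon n,$$
a contradiction. ∎

*Proof of Theorem 3.2.* TreeCal arranges the $H^m$ rounds in an $H$-ary tree. It assigns to each interval the average outcome of its earlier siblings, or an arbitrary forecast if there are none. In each round it mixes uniformly over the $m$ levels.

Fix the outcomes and choose a uniformly random round. Let $Y_i$ be the average outcome in its level-$i$ interval. Then $(Y_i)$ is a $\mathcal P$-valued martingale.

Choose adapted $g_i$ in the dual unit ball with $\langle g_i,Y_i-Y_{i-1}\rangle=\|Y_i-Y_{i-1}\|$. The martingale property gives
$$\mathbb E\langle g_i-\mathbb E_{i-1}g_i,Y_m\rangle=\mathbb E\|Y_i-Y_{i-1}\|.$$
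By (7) with $\alpha=8\epsilon$, Lemma E.1, and the choice of $m$,
$$\frac1m\sum_i\mathbb E\|Y_i-Y_{i-1}\|=O(\epsilon).$$

Now fix a parent interval. Let $D_0,\dots,D_{H-1}$ be the distances from its children's averages to its own. The forecast of child $0$ has error at most $1$. The forecast of child $r\ge1$ has error at most $D_r+\frac1r\sum_{r'<r}D_{r'}$. These errors sum to at most $1+(2+\log H)\sum_rD_r$.

Bounding the calibration error by the labeled error, we conclude that
$$\frac{\mathsf{Cal}_T}T\le\frac1H+\frac{2+\log H}m\sum_i\mathbb E\|Y_i-Y_{i-1}\|=O(\epsilon\log(1/\epsilon)).\qquad∎$$
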